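# Local Explainability Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a model with faithful local explanations must be statistically simple when the dimension is so large that the neighborhoods of different samples do not overlap. First, for any input distribution with finite moments and any explanation class of complexity $k$, we bound the complexity of all locally explainable models through a new quantity, the *excess covariance*. For 1-strongly log-concave inputs and Gaussian neighborhoods of width $\sigma$, it shows that $O(k^{\lceil 1+\sigma^{-2}\rceil})$ labels suffice at any fixed accuracy, whatever the dimension. Second, we bound the number of evaluations needed to learn near-optimal explanations of an arbitrary black box. Finally, we prove that the exponent above is optimal up to rounding, that it becomes $\Theta(\log d)$ for isotropic log-concave inputs in $\mathbb R^d$, and that our learners' access to the input distribution cannot in general be removed.

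## 1 Introduction

Interpretable models are widely believed to be simple, and simple models generalize. For *local* explanations the first link is far from clear. An explainer may use a different simple function near every point, and a high-dimensional distribution has room for exponentially many nearly disjoint neighborhoods.

Li, Nagarajan, Plumb and Talwalkar (2021) made the question precise. They measured explanations by their *mirrored neighborhood fidelity* ($\mathsf{MNF}$) and proved two generalization bounds, one for models and one for explanations. Both bounds contain a disjointedness factor $\rho_S$, and both become trivial when the training neighborhoods do not overlap. The authors identify this as a limitation in high dimension. Even for standard Gaussian inputs in $\mathbb R^d$, the population version of the factor satisfies $\rho^2\ge(1+\sigma^{-2})^{d/2}$.

We show that overlap is not needed. Theorem 1 constructs one finite class $\mathcal H$ that approximates every locally explainable model. Least squares over $\mathcal H$ on $m$ samples returns $\hat h$ such that, for every model $f$ and explainer $g$,

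$$
\underbrace{\mathbb E(\hat h(x)-y)^2}_{\text{Test MSE}}\le 2\underbrace{\mathbb E(f(x)-y)^2}_{\text{MSE of any model}}+\underbrace{2r\,\mathsf{MNF}(f,g)}_{\text{Interpretability term}}+2\epsilon+\underbrace{O\big(\sqrt{M/m}\big)}_{\text{Complexity term}},
$$

where $M=\big(Ck(r/\epsilon)^4e^{Cr\mathcal E_r/\epsilon}\big)^r$. Theorem 2 learns an explainer $\hat g$ for an arbitrary black box $f$ from its values on $m$ random inputs:

$$
\underbrace{\mathsf{MNF}(f,\hat g)}_{\text{Test MNF}}\le\underbrace{\inf_g\mathsf{MNF}(f,g)}_{\text{Best possible MNF}}+\epsilon+\underbrace{O\big(\sqrt{M'/m}\big)}_{\text{Complexity term}}.
$$

Here $M'$ is polynomial in $k$ and $d$ when the other parameters are fixed. Two quantities are new.

- *The order $r\ge2$* is an integer that we may choose. It is both the exponent of $k$ and the price of passing from local to global error.
- *The excess covariance $\mathcal E_r$* counts only those directions in which the data inside a neighborhood are unusually spread out. The disjointedness factor counts all directions.

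Our contributions are as follows.

1. We prove a local-to-global theorem for arbitrary explanation classes. It is dimension-free for all strongly log-concave inputs and for high-temperature Ising models (Section 4).
2. Its main tool may be useful elsewhere: two Gaussian observations of the *same* random vector can be made independent of each other, up to an information cost bounded by $\mathcal E_r$ (Lemma 4.1).
3. We bound the label complexity of learning near-optimal explanations under dependent features (Section 5).
4. We prove lower bounds matching the exponent of $k$ and the factor in front of $\mathsf{MNF}$ (Section 6).

## 2 Related Work

**Interpretability and learning theory:** Local approximations were popularized by LIME (Ribeiro et al., 2016) and MAPLE (Plumb et al., 2018). The closest work is that of Li et al. (2021), whose framework we use. Later high-dimensional results have been largely negative. Bhattacharjee and von Luxburg (2024) show that auditing a given explainer takes a number of samples roughly inverse to the mass of its neighborhoods. Günther et al. (2025) conjecture that only simple functions admit useful local explanations everywhere, and prove a version about the information carried by individual explanations. Theorem 1 is a quantitative version for faithful local approximations.

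**Local-to-global theorems:** Being explained by constants is noise stability, which yields learning through low-degree approximation (Klivans et al., 2008). Chandrasekaran et al. (2026) develop this route through localization schemes. The restriction inverse theorem of Bhangale, Khot and Minzer (2023) treats one nonlinear class, product functions, on product spaces. Classes with simple rows and columns have been studied under product and near-product measures (Chernikov and Towsner, 2025; Holzman et al., 2026). Our Lemma B.1 adapts the familiar idea of recovering all columns from a few random rows (Alon et al., 2007; Aaronson et al., 2014). Our setting has no product structure to start from, and the main work is to create one.

**Independent signals and localization:** He, Sandomirskiy and Tamuz (2021) study independent signals about a common finite-valued state. We construct such signals with Gaussian noise by a two-parameter variant of stochastic localization (Eldan, 2013). Alberts et al. (2025) couple the localizations of two different measures, which is a different problem. Controlling a distribution through its localized covariances is a standard idea (Chen and Eldan, 2022). We know of no earlier version of Lemma 4.1.

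## 3 Excess Covariance

Let $D$ be a distribution on $\mathbb R^d\times[-1,1]$ whose input $X$ has finite moments of all orders. We also write $D$ for the law of $X$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D)$. A *model* is any measurable $f:\mathbb R^d\to[-1,1]$. The letters $C,c$ denote positive constants, universal unless stated otherwise.

Fix a class $\mathcal G_{\rm local}$ of models. We take it to be countable, for instance by using rational parameters, so that nets can be selected measurably. An *explainer* is a jointly measurable family $g=(g_{x'})_{x'\in\mathbb R^d}$ of members of $\mathcal G_{\rm local}$. For $Z\sim\mathcal N(0,\mathrm{Id})$ independent of $X$, the *source point* is $X'=X+\sigma Z$, and

$$\mathsf{MNF}(f,g)=\mathbb E\,(f(X)-g_{X'}(X))^2 .$$

We assume that $\mathcal G_{\rm local}$ has *complexity* $k\ge1$: for every probability measure $Q$ and every $\beta\in(0,1]$, it contains a $\beta$-net in $L^2(Q)$ of size at most $e^{k/\beta^2}$. A class of $N\ge3$ functions has complexity $\ln N$. A class whose empirical Rademacher complexity is at most $\sqrt{k/m}$ on all samples has complexity $O(k)$. To see this, repeat each sample point many times to pass to Gaussian averages, and apply Sudakov's inequality.

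To treat all widths together, let $Y_t=tX+W_t$, where $W$ is an independent Brownian motion. Then $Y_t/t$ is a source point of width $t^{-1/2}$. We call $t$ the *precision* and write

$$A_t=\operatorname{Cov}(X\mid Y_t),\qquad J(t)=I(X;Y_t).$$

We use the standard identities (Guo et al., 2005; Payaró and Palomar, 2009)

$$J'(t)=\tfrac12\mathbb E\operatorname{tr}A_t,\qquad J''(t)=-\tfrac12\mathbb E\operatorname{tr}A_t^2. \tag{1}$$

For a symmetric matrix $A$, let $(A-\lambda)_+$ denote the positive part of $A-\lambda\,\mathrm{Id}$.

**Definition 3.1 (Excess covariance).** For an integer $r\ge2$, an *$r$-schedule* is a convex $C^2$ function $\tau$ on $[0,r]$ with $\tau'>0$, $\tau(0)=0$ and $\tau(r-1)=\sigma^{-2}$. Set

$$\lambda(u)=\frac{\tau''(u)}{2\tau'(u)^2},\qquad \psi(u)=\tau'(u)^2\,\mathbb E\operatorname{tr}\big(A_{\tau(u)}-\lambda(u)\big)_+^2,$$

and define $\mathcal E_r=\mathcal E_r(D,\sigma)=\inf_\tau\int_0^r\psi(u)\,du$.

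**Understanding the excess covariance.** Let $p_x$ be the density of $\mathcal N(x,\sigma^2\mathrm{Id})$. The population disjointedness factor is $\rho=\int(\mathbb E\,p_X(x')^2)^{1/2}dx'$. Two uses of Jensen's inequality give

$$\ln\rho^2\ge J(\sigma^{-2})=\tfrac12\int_0^{\sigma^{-2}}\mathbb E\operatorname{tr}A_t\,dt .$$

So $\rho$ pays for every eigenvalue of $A_t$, while $\mathcal E_r$ pays only for those above the threshold $\lambda$. A larger $r$ permits a higher threshold, and often nothing is left to pay.

**Proposition 3.1** (proved in Appendix A).

- **(a)** If $D$ is $\alpha$-strongly log-concave, then $\mathcal E_r=0$ for $r=\lceil1+1/(\alpha\sigma^2)\rceil$.
- **(b)** If $A_t\preceq \frac{L}{\alpha+t}\mathrm{Id}$ for all $t$, with $L\ge1$ and $\alpha>0$, then $\mathcal E_r=0$ for $r>(1+1/(\alpha\sigma^2))^{2L-1}$.
- **(c)** If $A_t\preceq\Lambda\,\mathrm{Id}$ for all $t$, with $\Lambda>0$, then $\mathcal E_r=0$ for $r>e^{2\Lambda/\sigma^2}$.
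- **(d)** If $D$ is isotropic and log-concave, $d\ge2$ and $\epsilon\in(0,1)$, then $r\mathcal E_r\le\epsilon$ for some $r\le C(1+\sigma^{-2}\ln(d/\epsilon))$.

The matrix $tA_t$ is the Jacobian of the optimal denoiser, so (b) is a Lipschitz condition on denoising. Case (c) includes independent features in $[-1,1]$. It also includes Ising models whose interaction matrix lies between $0$ and $(1-1/\Lambda)\mathrm{Id}$, because these have covariance at most $\Lambda\,\mathrm{Id}$ under every external field (Eldan, Koehler and Zeitouni, 2022).

## 4 Generalization of Model Performance via Excess Covariance

**Key technical challenge: gluing explanations without overlap.** Suppose that $X$ had two source points $V_1,V_2$ that were independent of each other. Regard values of $V_1$ as rows and values of $V_2$ as columns. Independence makes every row meet every column. The explanations on $O(k)$ random rows would then suffice to fit an explanation on almost every column, and $O(k^2)$ bits would describe the whole model.

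Two source points drawn with independent noise typically share $\Omega(d)$ bits. However, $\mathsf{MNF}$ depends only on the law of each pair $(X,V_i)$, so we are free to correlate the noises. For standard Gaussian $X$, the points $X+Z$ and $X-Z$ are independent. By the Kac–Bernstein theorem, that formula works only for Gaussians. The next lemma gives a substitute for every distribution.

**Lemma 4.1 (Decoupling).** Let $\tau$ be an $r$-schedule, $u_0\in\{0,\dots,r-2\}$ and $\eta>0$. There are random vectors $(X,V_0,V_1,V_2)$ such that $(X,V_0)$, $(X,V_1)$ and $(X,V_2)$ have the laws of $(X,Y_{\tau(u_0)})$, $(X,Y_{\tau(u_0+1)})$ and $(X,Y_{\sigma^{-2}})$ respectively, and

$$I(V_1;V_2\mid V_0)\le\tfrac12\int_0^r\psi(u)\,du+\eta .$$

For example, let $X$ be 1-strongly log-concave, take $\sigma=1$ and $r=2$, and pass to a weak limit. We obtain standard Gaussians $Z_1,Z_2$, each independent of $X$, such that **$X+Z_1$ and $X+Z_2$ are independent**.

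**Main result.** Let $S=\{(x_i,y_i)\}_{i=1}^m\sim D^m$. Write $L$ and $\hat L$ for test and training MSE, and $f^*(x)=\mathbb E[y\mid x]$.

**Theorem 1** (proved in Appendix B). Let $r\ge2$ be an integer, let $\epsilon,\delta\in(0,1)$, and set

$$M=\Big(Ck\,(r/\epsilon)^4\,e^{Cr\mathcal E_r(D,\sigma)/\epsilon}\Big)^r,\qquad \Delta=\sqrt{8(M+\ln(2/\delta))/m}.$$

There is a class $\mathcal H$ of models, depending on the input distribution but not on the labels, with $\ln|\mathcal H|\le M$ and

$$\min_{h\in\mathcal H}\|f-h\|^2\le r\,\mathsf{MNF}(f,g)+\epsilon\qquad\text{for every model $f$ and explainer $g$.} \tag{2}$$

Let $h_f$ attain this minimum, and let $\hat h$ minimize $\hat L$ over $\mathcal H$. With probability at least $1-\delta$, for all $f$ and $g$,

$$\|\hat h-f^*\|^2\le\Big(\|f-f^*\|+\sqrt{r\,\mathsf{MNF}(f,g)+\epsilon}\Big)^2+2\Delta, \tag{3}$$

$$L(f)\le4\hat L(f)+2r\,\mathsf{MNF}(f,g)+\frac4m\sum_{i=1}^m\big(f(x_i)-h_f(x_i)\big)^2+2\epsilon+2\Delta. \tag{4}$$

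**Takeaway.** Nothing is assumed about $f$, or about how its explanations vary between source points. Faithfulness alone forces exponentially many local explanations to share one short description. In cases (a)–(c) of Proposition 3.1, its length is $(Ck(r/\epsilon)^4)^r$, and the dimension enters only through $k$. For isotropic log-concave inputs with $\sigma$ and $\epsilon$ fixed, its length is $(2k\ln d)^{O(\ln d)}$.

Clustered data cost little more. Suppose $D$ is a mixture of $R$ distributions, each satisfying (2) with a class $\mathcal H_j$ of log-size at most $M$. By Jensen's inequality and the linearity of $\mathsf{MNF}$ in $D$, the functions $\sum_j\Pr(j\mid x)h_j(x)$ with $h_j\in\mathcal H_j$ satisfy (2) for $D$. This class has log-size at most $RM$.

**Caveats.** The learner needs the input distribution, which Theorem 3(d) shows is unavoidable in general. We make no claim of computational efficiency. We treat only Gaussian neighborhoods, and in low dimension the bound of Li et al. can be smaller.

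The third term of (4) differs from their training $\mathsf{MNF}$, and it has to. Take Gaussian inputs and random signs as labels. Let $f$ equal $y_i$ at $x_i$ and $0$ elsewhere. Let $g_{x'}\equiv y_i$ if $i$ is the only index with $x'\cdot x_i\ge d/2$, and $g_{x'}\equiv0$ if there is no such index. Gaussian concentration makes both training and test $\mathsf{MNF}$ equal to $O(me^{-c_\sigma d})$ in expectation, yet $\hat L(f)=0$ and $L(f)=1$.

## 5 Learning Local Explanations

We now let $f$ be an arbitrary black box, which may have no faithful explanation at all. We observe its values on a random sample and must explain it at all source points. In high dimension a typical neighborhood contains no sample point, so explanations cannot be fitted one at a time.

**Theorem 2** (proved in Appendix B). Let $r\ge2$ be an integer, let $\epsilon,\delta\in(0,1)$, and set

$$M'=\Big(k\,(2d)^{C\ln(r/\epsilon)}\,e^{Cr\mathcal E_r(D,\sigma/4)/\epsilon^2}\Big)^r .$$

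There is a procedure that knows the input distribution, sees any model $f$ on $m$ independent inputs, and returns an explainer $\hat g$ such that, with probability at least $1-\delta$,

$$\mathsf{MNF}(f,\hat g)\le\inf_g\mathsf{MNF}(f,g)+\epsilon+8\sqrt{2(M'+\ln(2/\delta))/m}.$$

**Understanding the bound.** In $\mathsf{MNF}(f,g)$, the model interacts with the explainer only through the averaged explanation $\bar g(x)=\mathbb E\,g_{x+\sigma Z}(x)$. We show that every $\bar g$ can itself be explained almost perfectly at width $\sigma/4$, using a polynomially richer class. The argument behind Theorem 1 then gives a small net for the set of all $\bar g$.

**Takeaway.** In cases (a)–(c) of Proposition 3.1, at fixed width and accuracy, $\mathrm{poly}(k,d)$ evaluations of the black box yield explanations nearly as good as unlimited evaluations would.

**Caveats.** The guarantee is an average over source points. We do not claim that the exponents in $M'$ are optimal.

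## 6 Lower Bounds

Fix $\sigma$ and let $d\to\infty$. Consider a family of problems with noiseless labels $y=f(x)\in\{\pm1\}$, all satisfying $\inf_g\mathsf{MNF}(f,g)=o(1)$. We say that the family *requires $m$ samples* if every learner using at most $m$ samples has expected test MSE at least $1/2$ on one of its problems.

**Theorem 3** (proved in Appendix C).

- **(a) The exponent.** Let $D=\mathcal N(0,\mathrm{Id})$ be known. For every $\eta>0$ there are classes of complexity $k\to\infty$ and families requiring $k^{1+\sigma^{-2}-\eta}$ samples.
- **(b) The factor.** For the same $D$, constant explanations and any real $r<1+\sigma^{-2}$, there is $\epsilon>0$, independent of $d$, for which (2) forces $|\mathcal H|\ge\epsilon^2d/4$.
- **(c) Log-concave inputs.** There are a known isotropic log-concave $D$, a class of complexity $k=d^{\Theta(1)}$, and a family requiring $k^{c_\sigma\ln d}$ samples.
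- **(d) Unknown inputs.** Let $\sigma=1/2$. There are a class of complexity $O(d)$ and a family of problems on $\mathbb R^{d+1}$, with $\mathcal E_6$ arbitrarily small, that requires $e^{cd}$ samples when the input distribution is not given.

Thus the optimal dimension-free exponent for 1-strongly log-concave inputs lies between $1+\sigma^{-2}$ and $\lceil1+\sigma^{-2}\rceil$. It is determined exactly whenever $\sigma^{-2}$ is an integer. For isotropic log-concave inputs and $k$ polynomial in $d$, the worst-case exponent is $\Theta(\ln d)$. In case (d), knowing the input distribution reduces the sample size from $e^{cd}$ to $O(d^6)$.

## 7 Conclusion and Future Work

Local explainability restricts a model globally even when no two training neighborhoods meet. Three questions remain open: (1) whether the rounding in the exponent can be removed; (2) whether a log-Sobolev inequality for $D$ alone implies a polynomial bound; and (3) for which explanation classes these sample sizes can be attained efficiently.

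## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.
- T. Alberts, Y. Xu, Q. Ye. Joint stochastic localization and applications. arXiv:2505.13410, 2025.
- N. Alon, E. Fischer, I. Newman. Efficient testing of bipartite graphs for forbidden induced subgraphs. SIAM J. Comput., 2007.
- A. Bhangale, S. Khot, D. Minzer. On approximability of satisfiable $k$-CSPs: IV. arXiv:2307.16248, 2023.
- R. Bhattacharjee, U. von Luxburg. Auditing local explanations is hard. arXiv:2407.13281, 2024.
- G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
- Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.
- A. Chernikov, H. Towsner. Higher-arity PAC learning, VC dimension and packing lemma. arXiv:2510.02420, 2025.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
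- R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. PTRF, 2022.
- E. Günther, B. Szabados, R. Bhattacharjee, S. Bordt, U. von Luxburg. When are local post-hoc explanations informative? arXiv:2508.11441, 2025.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- K. He, F. Sandomirskiy, O. Tamuz. Private private information. arXiv:2112.14356, 2021.
- R. Holzman, S. Moran, A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.
- B. Klartag, J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. GAFA, 2022. arXiv:2203.15551.
- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
- B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
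- J. Li, V. Nagarajan, G. Plumb, A. Talwalkar. A learning theoretic perspective on local explainability. ICLR, 2021. arXiv:2011.01205.
- M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory, 2009.
- G. Plumb, D. Molitor, A. Talwalkar. Model agnostic supervised local explanations. NeurIPS, 2018.
- M. Ribeiro, S. Singh, C. Guestrin. "Why should I trust you?": Explaining the predictions of any classifier. KDD, 2016.

## A More on Excess Covariance

Given $Y_t=\theta$, the input has law

$$\mu_{t,\theta}(dx)\propto e^{\theta\cdot x-t|x|^2/2}D(dx).$$

Conditioning on the whole path up to time $t$ gives the same law. The process $A_t$ is continuous, and $\operatorname{tr}A_t\le\mathbb E[|X|^2\mid Y_t]$. By Doob's inequality, $\sup_t\operatorname{tr}A_t$ has all moments. Hence $\mathbb E\operatorname{tr}(A_t-\lambda)_+^2$ is jointly continuous in $(t,\lambda)$, and $J\in C^2[0,\infty)$.

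**Proof of Proposition 3.1.** (a) Decrease $\alpha$ so that $r-1=1/(\alpha\sigma^2)$. The Brascamp–Lieb inequality gives $A_t\preceq(\alpha+t)^{-1}\mathrm{Id}$. For $\eta>0$, put $\alpha'=\alpha(1+\eta)$ and $\tau(u)=\alpha'u/(r+\eta-u)$. This is an $r$-schedule, with

$$\lambda=\frac1{\alpha'+\tau},\qquad \tau'=\frac{(\alpha'+\tau)^2}{\alpha'(r+\eta)},\qquad \tau'\Big(\frac1{\alpha+\tau}-\lambda\Big)\le\frac\eta r .$$

So $\int\psi\le d\eta^2$. Let $\eta\to0$.

For the other parts we build a schedule from a threshold. Let $\Lambda(t)\ge0$ be continuous, and suppose that $v(t)=\int_t^\infty\exp(-2\int_0^s\Lambda)\,ds$ is finite. If $r>v(0)/v(\sigma^{-2})$, then

$$U(t)=(r-1)\frac{v(0)-v(t)}{v(0)-v(\sigma^{-2})}$$

increases from $0$ to a limit greater than $r$. Its inverse $\tau$ on $[0,r]$ satisfies $\tau''=2\Lambda(\tau)\tau'^2$, so it is an $r$-schedule with $\lambda=\Lambda\circ\tau$. Changing variables gives

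$$\mathcal E_r\le\int_0^\infty\frac{\mathbb E\operatorname{tr}(A_t-\Lambda(t))_+^2}{U'(t)}\,dt. \tag{5}$$

(b), (c) Take $\Lambda(t)=L/(\alpha+t)$, respectively $\Lambda(t)=\Lambda$. The integrand in (5) vanishes, and $v(0)/v(\sigma^{-2})$ equals the stated lower bound on $r$.

(d) Let $\kappa_d$ be the supremum of $\|\mathbb E[(X\cdot\theta)XX^\top]\|_{\rm HS}$ over unit vectors $\theta$ and isotropic log-concave $X$ in $\mathbb R^d$. Klartag and Lehec (2022, Lemma 5.2) prove that

$$\Pr(\|A_t\|_{\rm op}\ge2)\le e^{-1/(Ct)}\qquad\text{for }t\le(C\kappa_d^2\ln d)^{-1}.$$

Letwin (2026, proof of Theorem 1.1) proves that $\kappa_d\le2\sqrt2$.

Take $t_0=c/\ln(d/\epsilon)\le1/2$ and $\Lambda(t)=1/\max(t,t_0)$. Then $v(0)\le t_0$, and $v(t)=e^{-2}t_0^2/t$ for $t\ge t_0$. So $r=\lceil8\max(1,1/(t_0\sigma^2))\rceil$ is allowed.

For $t\ge t_0$ the integrand in (5) vanishes, since $A_t\preceq\mathrm{Id}/t$. For $t<t_0$ we have $1/U'(t)\le e^2/(r-1)$, and Cauchy–Schwarz bounds the numerator by

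$$(\mathbb E|X|^8)^{1/2}e^{-1/(2Ct_0)}\le C'd^2(\epsilon/d)^{1/(2Cc)} .$$

For small enough $c$, this gives $r\mathcal E_r\le\epsilon$. ∎

## B Proofs

### B.1 Proof of Lemma 4.1

We build a grid of observations with $V_0$ at one corner and $V_1,V_2$ at the two adjacent corners. In each small square, the noises along the two sides are negatively correlated. This cancels the covariance contributed by $X$, up to the threshold $\lambda$.

Let $b=r-1-u_0$, and let $n$ be a large integer. To each node $(i,j)$ with $0\le i\le n$ and $0\le j\le bn$, attach the precision $q_{ij}=\tau(u_0+(i+j)/n)$ and a random vector $\theta_{ij}$. Write $\Theta_{ij}=(\theta_{i'j'})_{i'\le i,\,j'\le j}$. For the square with lower corner $(i,j)$, put

$$a=q_{i+1,j}-q_{ij}=q_{i,j+1}-q_{ij},\qquad s=q_{i+1,j+1}-q_{ij},\qquad \lambda_{ij}=\frac1a-\frac2s .$$

Convexity gives $\lambda_{ij}\ge0$. With $u=u_0+(i+j)/n$, we have, uniformly over squares,

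$$na=\tau'(u)+o(1),\qquad s=O(1/n),\qquad\lambda_{ij}=\lambda(u)+o(1). \tag{6}$$

**Step 1: a reference law.** We construct a law $\mathbb Q$ for the array with the following property.

> $(*)$ For each increasing edge $p\to p'$, the increment $\theta_{p'}-\theta_p$ has law $\mathcal N(0,(q_{p'}-q_p)\mathrm{Id})$ and is independent of $\Theta_p$.

Take $\theta_{00}\sim\mathcal N(0,q_{00}\mathrm{Id})$. Property $(*)$ then defines the laws of $\Theta_{i0}$ and $\Theta_{0j}$. Suppose inductively that the laws of $\Theta_{i+1,j}$ and $\Theta_{i,j+1}$ are defined, satisfy $(*)$, and both extend the law of $\Theta_{ij}$.

Given $\Theta_{ij}$, let $A$ be the covariance of $\mu_{q_{ij},\theta_{ij}}$, and let $\tilde A=A-(A-\lambda_{ij})_+$. Thus $0\preceq\tilde A\preceq\lambda_{ij}\mathrm{Id}$. Draw independent centered Gaussians $\xi,\zeta_+,\zeta_-$ with respective covariances

$$s\,\mathrm{Id},\qquad \tfrac{a^2}2(\lambda_{ij}\mathrm{Id}-\tilde A),\qquad\tfrac12(a\,\mathrm{Id}+a^2\tilde A).$$

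Set $\xi_1=\frac as\xi+\zeta_++\zeta_-$ and $\xi_2=\frac as\xi+\zeta_+-\zeta_-$. Direct calculation gives, for $l=1,2$,

$$\operatorname{Cov}(\xi_l)=\operatorname{Cov}(\xi_l,\xi)=a\,\mathrm{Id},\qquad\operatorname{Cov}(\xi_1,\xi_2)=-a^2\tilde A. \tag{7}$$

Put $\theta_{i+1,j}=\theta_{ij}+\xi_1$, $\theta_{i,j+1}=\theta_{ij}+\xi_2$ and $\theta_{i+1,j+1}=\theta_{ij}+\xi$. Using fresh randomness, draw the remaining entries of $\Theta_{i+1,j}$ from their already defined conditional law given $(\Theta_{ij},\xi_1)$. Independently, do the same for $\Theta_{i,j+1}$ given $(\Theta_{ij},\xi_2)$.

By (7) and $(*)$, the resulting law of $\Theta_{i+1,j+1}$ extends both given laws. Also by (7), conditionally on $\Theta_{ij}$, the vector $\xi-\xi_l$ has law $\mathcal N(0,(s-a)\mathrm{Id})$ and is independent of $\xi_l$. This proves $(*)$ for the two new edges.

**Step 2: inserting the input.** Let $L_p(x)=\exp(\theta_p\cdot x-q_p|x|^2/2)$. By $(*)$, $\mathbb E_{\mathbb Q}[L_{p'}(x)\mid\Theta_p]=L_p(x)$ along every edge, and $\mathbb E_{\mathbb Q}L_{00}(x)=1$. Define

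$$\mathbb P(dx,d\Theta)=D(dx)\,L_{n,bn}(x)\,\mathbb Q(d\Theta).$$

Under $\mathbb P$, the pair $(X,\Theta_p)$ has law $D(dx)L_p(x)\mathbb Q(d\Theta_p)$. Hence $(X,\theta_p)$ has the law of $(X,Y_{q_p})$, and the law of $X$ given $\Theta_p$ is $\mu_{q_p,\theta_p}$.

Take $V_0=\theta_{00}$, $V_1=\theta_{n0}$ and $V_2=\theta_{0,bn}$. These have the required laws. From now on we work under $\mathbb P$.

**Step 3: the cost of one square.** Condition on $\Theta_{ij}$, and write $q=q_{ij}$. The ratio $L_{i+1,j+1}/L_{ij}$ depends only on $x$ and $\xi$. So now $\xi=sX+\sqrt s\,Z$, and all other new entries are generated from $\xi$ exactly as in Step 1. In particular, the information between $\Theta_{i+1,j}$ and $\Theta_{i,j+1}$ equals $I(\xi_1;\xi_2)$. Moreover,

$$\operatorname{Cov}(\xi_l)=a\,\mathrm{Id}+a^2A,\qquad\operatorname{Cov}(\xi_1,\xi_2)=a^2(A-\lambda_{ij})_+ .$$

Let $P$ be the law of $(\xi_1,\xi_2)$. Let $N$ be the Gaussian law with the same mean and covariance, with marginals $N_1,N_2$. The log-density of $N$ with respect to $N_1\otimes N_2$ is quadratic, so it has the same mean under $P$ and $N$. Therefore

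$$I(\xi_1;\xi_2)\le\mathrm{KL}(P\|N_1\otimes N_2)=\mathrm{KL}(P\|N)+\mathrm{KL}(N\|N_1\otimes N_2).$$

For the last term, diagonalize $A$. An eigenvalue $\nu$ gives correlation $\kappa=a(\nu-\lambda_{ij})_+/(1+a\nu)$, and contributes

$$-\tfrac12\ln(1-\kappa^2)\le\frac{\kappa^2}{2(1-\kappa^2)}\le\frac{a^2}2(\nu-\lambda_{ij})_+^2 .$$

For the other term, note that $(\xi_1,\xi_2)$ is obtained from $\xi$ by a linear Gaussian channel. This channel sends the Gaussian with the same mean and covariance as $\xi$ to $N$. By data processing,

$$\mathrm{KL}(P\|N)\le\tfrac12\ln\det(\mathrm{Id}+sA)-I(X;\xi).$$

Now average over $\Theta_{ij}$. By the chain rule, the average of $I(X;\xi)$ is $J(q+s)-J(q)$. Using $\ln(1+z)\le z-z^2/2+z^3/3$ and (1),

$$\mathbb E\,\mathrm{KL}(P\|N)\le sJ'(q)+\tfrac{s^2}2J''(q)+O(s^3)-\big(J(q+s)-J(q)\big)=o(n^{-2}).$$

This holds uniformly over squares, since $J''$ is uniformly continuous on $[0,\tau(r)]$. We conclude that

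$$I(\Theta_{i+1,j};\Theta_{i,j+1}\mid\Theta_{ij})\le\frac{a^2}2\,\mathbb E\operatorname{tr}(A_q-\lambda_{ij})_+^2+o(n^{-2}). \tag{8}$$

**Step 4: adding the squares.** For $i<i'<i''$ and $j<j'$, the chain rule and monotonicity of information give

$$I(\Theta_{i''j};\Theta_{ij'}\mid\Theta_{ij})\le I(\Theta_{i'j};\Theta_{ij'}\mid\Theta_{ij})+I(\Theta_{i''j};\Theta_{i'j'}\mid\Theta_{i'j}).$$

The same holds when a rectangle is split in the other direction. So $I(V_1;V_2\mid V_0)$ is at most the sum of (8) over the $bn^2$ squares. By (6) and continuity, this sum converges to

$$\tfrac12\int_0^1\!\!\int_0^b\psi(u_0+u_1+u_2)\,du_2\,du_1\le\tfrac12\int_0^r\psi .$$

Taking $n$ large finishes the proof. ∎

### B.2 Proof of Theorem 1

A *list of size $N$ at precision $t$* consists of measurable functions $c_1(\omega,v,x),\dots,c_N(\omega,v,x)$ with values in $[-1,1]$. Here $\omega$ is a random seed independent of $(X,Y_t)$. The error of the list on a model $f$ is

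$$\operatorname{err}(f,c)=\mathbb E\min_{i\le N}\mathbb E\big[(f(X)-c_i(\omega,Y_t,X))^2\,\big|\,\omega,Y_t\big].$$

The chosen index may depend on $f$, but the list does not. We will often use that $\big|\|f-h\|^2-\|f-h'\|^2\big|\le4\|h-h'\|$ for models $f,h,h'$, under any probability measure.

**Lemma B.1 (Merging).** Suppose that $(X,V_i)$ has the law of $(X,Y_{t_i})$ for $i=0,1,2$, and that $I(V_1;V_2\mid V_0)\le\mathcal I$. Let $b$ and $c$ be lists at precisions $t_1$ and $t_2$, of sizes $N_1$ and $N_2$. For $\eta\in(0,1)$, put

$$\bar w=e^{2+32\mathcal I/\eta},\qquad n=\lceil2048\,\bar w^2\ln(2N_2^2)/\eta^2\rceil .$$

There is a list of size $N_1^n$ at precision $t_0$ whose error on every $f$ is at most $\operatorname{err}(f,b)+\operatorname{err}(f,c)+\eta$.

*Proof.* Take the two seeds independent of everything else. The construction is conditional on these seeds and on $V_0$, which we omit from the notation.

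Let $w(v_1,v_2)$ be the density of $(V_1,V_2)$ with respect to the product of its marginals. The function $w\ln w-w+1$ is nonnegative, and its integral against the product is the mutual information. It is at least $w(\ln\bar w-1)$ when $w>\bar w$. After averaging over $V_0$, this gives

$$\Pr\big(w(V_1,V_2)>\bar w\big)\le\frac{\mathcal I}{\ln\bar w-1}\le\frac\eta{32}. \tag{9}$$

Define positive semidefinite $N_2\times N_2$ matrices, with entries in $[-4,4]$, by

$$\Gamma(i,v_1,v_2)_{ll'}=\mathbb E\big[(b_i(v_1,X)-c_l(v_2,X))(b_i(v_1,X)-c_{l'}(v_2,X))\,\big|\,V_1=v_1,V_2=v_2\big].$$

Using fresh randomness, draw independent rows $V^1,\dots,V^n$ from the law of $V_1$. This randomness and the two old seeds form the new seed. For each tuple $(i_1,\dots,i_n)\in[N_1]^n$, let

$$\hat\Gamma(v_2)=\frac1n\sum_{s=1}^n\big(w\mathbf 1_{w\le\bar w}\big)(V^s,v_2)\,\Gamma(i_s,V^s,v_2).$$

Let $\hat p(v_2)$ be the least-norm minimizer of $p^\top\hat\Gamma(v_2)p$ over the probability simplex, and put $\hat c(v_2,x)=\sum_l\hat p_l(v_2)c_l(v_2,x)$. The entry of the new list for this tuple is the average of $\hat c(V_2,x)$ over the law of $V_2$ given $X=x$.

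Now fix $f$. Let $i(v_1)$ and $l(v_2)$ be its best indices in the two old lists, and choose the tuple $i_s=i(V^s)$. This choice depends only on $V_0$ and the new seed. Put

$$\bar\Gamma(v_2)=\mathbb E[\Gamma(i(V_1),V_1,v_2)\mid V_2=v_2],$$

and let $E$ be the largest absolute entry of $\hat\Gamma(V_2)-\bar\Gamma(V_2)$. Without the truncation, $\hat\Gamma$ would be an unbiased estimate of $\bar\Gamma$. Hoeffding's maximal inequality and (9) therefore give, averaging over everything,

$$\mathbb E\,E\le4\bar w\sqrt{2\ln(2N_2^2)/n}+4\cdot\frac\eta{32}\le\frac\eta4 .$$

Write $F=f(X)$, $G_1=b_{i(V_1)}(V_1,X)$, $G_2=c_{l(V_2)}(V_2,X)$ and $\hat G=\hat c(V_2,X)$. Optimality of $\hat p$ gives $\hat p^\top\hat\Gamma(\hat p-e_l)\le0$ for every vertex $e_l$ of the simplex. Hence

$$\mathbb E(G_1-\hat G)(G_2-\hat G)=\mathbb E\,\hat p^\top\bar\Gamma\,(\hat p-e_{l(V_2)})\le2\,\mathbb E\,E\le\eta/2 .$$

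Finally, we have the pointwise inequality

$$(F-\hat G)^2\le(F-G_1)^2+(F-G_2)^2+2(G_1-\hat G)(G_2-\hat G),$$

because the difference between its two sides is $(F-G_1-G_2+\hat G)^2$. Take expectations. By Jensen's inequality, averaging $\hat G$ over $V_2$ can only decrease the error. ∎

**Lemma B.2 (Local to global).** Let $c$ be a list of size at most $e^K$ at precision $\sigma^{-2}$, with $K\ge1$. For $\epsilon\in(0,1)$ there is a class $\mathcal H$ of models with

$$\ln|\mathcal H|\le\big(CK(r/\epsilon)^2e^{Cr\mathcal E_r(D,\sigma)/\epsilon}\big)^r$$

such that $\min_{h\in\mathcal H}\|f-h\|^2\le r\operatorname{err}(f,c)+\epsilon$ for every $f$.

*Proof.* Let $\eta=\epsilon/(2r)$. Choose a schedule for which Lemma 4.1 gives conditional information at most $\mathcal I=\mathcal E_r+\eta$. Start with $c$ at precision $\tau(r-1)$. For $u_0=r-2,\dots,0$, merge the list at $\tau(u_0+1)$ with $c$ by Lemma B.1, obtaining a list at $\tau(u_0)$.

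Each step adds at most $\operatorname{err}(f,c)+\eta$ to the error. It multiplies the log-size by $n\le CK\eta^{-2}e^{64\mathcal E_r/\eta}$. We end with a list $c^0_i(\omega,x)$ at precision $0$, of size $N$ with $\ln N\le Kn^{r-1}$, and with error at most $r\operatorname{err}(f,c)+\epsilon/2$.

We remove the seed by Maurey's sampling argument. Let $\mathcal U$ consist of all functions $\mathbb E_\omega c^0_{i(\omega)}(\omega,\cdot)$, where $i(\cdot)$ is measurable. By Jensen's inequality, every $f$ has some $u\in\mathcal U$ with $\|f-u\|^2\le\operatorname{err}(f,c^0)$.

Let $\gamma=\epsilon/8$ and $p=\lceil8/\gamma^2\rceil$. Consider a finite subset of $\mathcal U$ whose pairwise distances exceed $\gamma$. Replace $\mathbb E_\omega$ by an average over $p$ common random seeds. Each member moves by at most $1/p$ in expected squared norm, so it moves by at most $\gamma/2$ with probability at least $1/2$. For some draw of the seeds, at least half of the members do so, and these remain distinct. One draw allows only $N^p$ different averages, so the subset has at most $2N^p$ members.

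A maximal such subset $\mathcal H$ is a $\gamma$-net of $\mathcal U$, and it has the required properties. ∎

**Proof of Theorem 1.** Let $\beta=\epsilon/(8r)$. At each $v$, list a $\beta$-net of $\mathcal G_{\rm local}$ in $L^2(\mu_{\sigma^{-2},v})$. This list has log-size at most $k/\beta^2$, and its error is at most $\mathsf{MNF}(f,g)+4\beta$ for all $f$ and $g$. Lemma B.2 with $\epsilon/2$ gives (2).

By Hoeffding's inequality, with probability at least $1-\delta$ we have $|L(h)-\hat L(h)|\le\Delta$ for all $h\in\mathcal H$. Then $L(\hat h)\le L(h_f)+2\Delta$. Since $L(h)-L(f^*)=\|h-f^*\|^2$, the triangle inequality gives (3). For (4), combine (2) and $L(h_f)\le\hat L(h_f)+\Delta$ with

$$L(f)\le2L(h_f)+2\|f-h_f\|^2,\qquad\hat L(h_f)\le2\hat L(f)+\frac2m\sum_i(f(x_i)-h_f(x_i))^2. \qquad∎$$

### B.3 Proof of Theorem 2

The next lemma applies Richardson extrapolation to the Gaussian noise operator.

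**Lemma B.3.** For $\gamma\in(0,1/2)$ there is a list $c$ at precision $16\sigma^{-2}$, of log-size at most $k(2d)^{C\ln(1/\gamma)}$, such that $\operatorname{err}(\bar g,c)\le9\gamma^2$ for every explainer $g$.

*Proof.* Let $\ell=\lceil\log_2(1/\gamma)\rceil$, and let $s_j=\frac14-\frac j{8\ell\sqrt d}$ for $0\le j\le\ell$. Let $a_j=\prod_{i\ne j}s_i/(s_i-s_j)$ be the Lagrange weights for evaluation at $0$. Then $\sum_ja_j=1$, and

$$\sum_j|a_j|\le\sum_j\frac{(2\ell\sqrt d)^\ell}{j!(\ell-j)!}\le(11\sqrt d)^\ell .$$

The sum $\sum_ja_js_j^\nu$ vanishes for $1\le\nu\le\ell$. For $\nu>\ell$, the interpolation remainder formula bounds its absolute value by $\binom\nu{\ell+1}4^{-\nu}\le2^{-\nu}\le\gamma$.

Let $p_s$ be the joint density of two standard Gaussian vectors with cross-covariance $s\,\mathrm{Id}$. Let $(Z,Z')\sim p_{1/4}$, and define $w=\sum_ja_jp_{s_j}/p_{1/4}$. A Gaussian integral gives

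$$\mathbb E\Big(\frac{p_{s_j}}{p_{1/4}}\Big)^2=\prod_\pm\Big(1-\frac{(s_j-1/4)^2}{(1\pm1/4)^2}\Big)^{-d/2}\le\Big(1-\frac1{36d}\Big)^{-d}\le2 .$$

Thus $\mathbb Ew^2\le R:=2(121d)^\ell$.

The operator $\phi\mapsto\mathbb E[w(Z,Z')\phi(Z')\mid Z]$ multiplies Hermite polynomials of degree $\nu$ by $\sum_ja_js_j^\nu$. So whenever $|\phi|\le1$,

$$\mathbb E\big(\mathbb E[w(Z,Z')\phi(Z')\mid Z]-\mathbb E\phi(Z')\big)^2\le\gamma^2. \tag{10}$$

At precision $16\sigma^{-2}$ we observe $\tilde X=X+\sigma Z/4$. The seed consists of $n=\lceil R/\gamma^2\rceil$ independent standard Gaussians $\zeta_i$. Set

$$X_i'=\tilde X+\tfrac{\sqrt{15}}4\sigma\zeta_i,\qquad w_i(x)=w\big(4(\tilde X-x)/\sigma,\ (X'_i-x)/\sigma\big).$$

Given $(X,Z)$, the terms of $T=\frac1n\sum_iw_i(X)g_{X_i'}(X)$ are independent and identically distributed. Apply (10), conditionally on $X$, to $\phi(z)=g_{X+\sigma z}(X)$. It shows that $T$ is within $\gamma+\sqrt{R/n}\le2\gamma$ of $\bar g(X)$ in $L^2$.

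For each $i$, take a $(\gamma/\sqrt R)$-net of $\mathcal G_{\rm local}$ under the probability measure proportional to $w_i^2$ times the law of $X$ given $\tilde X$. The normalizing constant is almost surely finite, and any net will do if it is zero. Replacing each $g_{X'_i}$ by its nearest net element moves $T$ by at most $\gamma$ in $L^2$.

Let the list consist of all functions $\frac1n\sum_iw_ig_i$, with $g_i$ in the $i$th net, clipped to $[-1,1]$. Its error is at most $9\gamma^2$. Its log-size is at most $nkR/\gamma^2\le k(2d)^{C\ln(1/\gamma)}$. ∎

**Proof of Theorem 2.** Put $\epsilon_1=\epsilon/9$. Apply Lemma B.3 with $\gamma=\epsilon_1/(5\sqrt r)$, and then Lemma B.2 at width $\sigma/4$ with accuracy $\epsilon_1^2/2$. This gives a class $\mathcal H$ with $\ln|\mathcal H|\le M'$ such that every $\bar g$ is within $\epsilon_1$ of $\mathcal H$.

Let $\Delta'=\sqrt{2(M'+\ln(2/\delta))/m}$. The procedure chooses a model $\hat f$ such that

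$$\Big|\langle\hat f,h\rangle-\frac1m\sum_if(x_i)h(x_i)\Big|\le\Delta'\qquad\text{for all }h\in\mathcal H,$$

and returns an $\epsilon_1$-optimal explainer $\hat g$ of $\hat f$. By Hoeffding's inequality, $f$ itself satisfies these constraints with probability at least $1-\delta$. On that event $\hat f$ exists, and $|\langle f-\hat f,\bar g\rangle|\le2\Delta'+2\epsilon_1$ for every $g$. Moreover,

$$\mathsf{MNF}(f,g)-\mathsf{MNF}(\hat f,g)=\|f\|^2-\|\hat f\|^2-2\langle f-\hat f,\bar g\rangle .$$

So $\hat g$ is optimal for $f$ up to $\epsilon_1+4(2\Delta'+2\epsilon_1)=\epsilon+8\Delta'$. ∎

## C Lower Bound Details

Parts (a) and (c) use one observation. Split the input space into $T$ equally likely cells, and give them independent random signs. With at most $T/2$ samples, the test cell is unseen with probability at least $1/2$. On an unseen cell, the expected squared error is at least $1$. So this family requires $T/2$ samples, provided that its members have $\mathsf{MNF}=o(1)$.

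Write $\vartheta=\sigma^2/(1+\sigma^2)$, so that $1/\vartheta=1+\sigma^{-2}$.

**Proof of Theorem 3(a).** The cell of $x$ is the index $i^*$ of its largest coordinate, so $T=d$. Fix a small $\beta>0$. With probability $1-o(1)$, we have $X'_{i^*}\ge(1-\beta)\sqrt{2\ln d}$. The expected number of coordinates of $X'$ above this level is at most

$$d^{\,1-(1-\beta)^2/(1+\sigma^2)}\le d^{\vartheta+2\beta}.$$

So with probability $1-o(1)$, the index $i^*$ is among the $N=\lceil d^{\vartheta+3\beta}\rceil$ largest coordinates of $X'$.

Let a local explanation select $N$ coordinates, assign a sign to each, and output the sign assigned to the largest of them. Every target then has $\mathsf{MNF}=o(1)$. The class has at most $(2d)^N$ members, so we may take $k=N\ln(2d)$. For small $\beta$ and large $d$, we have $d/2\ge k^{1/\vartheta-\eta}$. ∎

**Proof of Theorem 3(b).** Let $f_i(x)$ be $x_i/R$ clipped to $[-1,1]$. As $R\to\infty$,

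$$R^2\|f_i\|^2\to1,\qquad R^2\inf_g\mathsf{MNF}(f_i,g)=R^2\,\mathbb E\operatorname{Var}(f_i(X)\mid X')\to\vartheta .$$

Since $r\vartheta<1$, we can fix $R$ and $\epsilon>0$ with $r\inf_g\mathsf{MNF}(f_i,g)+2\epsilon\le\|f_i\|^2$. Then (2) gives each $f_i$ some $h\in\mathcal H$ with $\langle f_i,h\rangle\ge\epsilon/2$. The $f_i$ are orthogonal, so by Bessel's inequality one $h$ serves at most $4/\epsilon^2$ indices. ∎

**Proof of Theorem 3(c).** Let the coordinates be independent centered standard exponentials. Form $j=\lceil\ln d\rceil$ blocks of $n=\lfloor d/j\rfloor$ coordinates. The cell of $x$ records the index of the largest coordinate in each block, so $T=n^j$.

Let $R_b$ be the rank of this coordinate of block $b$ among the coordinates of $X'$ in that block. The gap $G_l$ between the largest and the $l$th largest exponential has the law of $\sum_{i<l}E_i/i$, with $E_i$ independent standard exponentials. Hence $\mathbb Ee^{-2G_l}=2/(l(l+1))$. Given the gap, the noise reverses it with probability at most $e^{4\sigma^2-2G_l}$. Summing over $l\ge2$ gives

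$$\mathbb ER_b\le\bar R:=1+e^{4\sigma^2}.$$

By independence and Markov's inequality, $\prod_bR_b\le(e\bar R)^j$ with probability at least $1-1/d$. The number of rank tuples satisfying this inequality is at most

$$(e\bar R)^{2j}\Big(\sum_{l\ge1}l^{-2}\Big)^j\le N:=\lceil(2e^2\bar R^2)^j\rceil .$$

Thus $X'$ determines at most $N$ cells that contain the true one with probability at least $1-1/d$.

Let a local explanation assign signs to at most $N$ cells and vanish elsewhere. Every target then has $\mathsf{MNF}\le1/d$. We may take $k=N\ln(2T+1)=d^{\Theta(1)}$, whereas $T/2\ge d^{c\ln d}$. ∎

**Proof of Theorem 3(d).** Let $\mathcal C$ be the set of grid cubes of side $1/20$ in $\mathbb R^d$ that meet the centered ball of radius $2\sqrt d$. A volume bound gives $|\mathcal C|\le e^{Cd}$. Let $\mathcal C(z)$ consist of those cubes within distance $0.55\sqrt d$ of $z$.

Problems are indexed by keys $\kappa\in\{\pm1\}^{\mathcal C}$. Draw $G\sim\mathcal N(0,\mathrm{Id}_d)$ and an independent uniform sign $s$. Form the vector

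$$\pi_Q=s\,\kappa_Q\,\mathbf 1[Q\in\mathcal C(G)],\qquad Q\in\mathcal C .$$

The input is $X=(G,\eta\,\mathrm{enc}(\pi))$, where $\mathrm{enc}$ is a fixed injection of $\{0,\pm1\}^{\mathcal C}$ into $[0,1]$ and $\eta>0$ is small. The label is $s$ if $\mathcal C(G)\ne\emptyset$, and $1$ otherwise. For a fixed key, it is a function of $X$.

Let $\mathcal G_{\rm local}$ consist of the $2|\mathcal C|$ functions $\pm\pi_Q$, read from the last coordinate. It has complexity $O(d)$. At a source point whose first $d$ coordinates lie in $Q\in\mathcal C$, use the explanation $\kappa_Q\pi_Q$. Since $\sigma=1/2$, such a cube exists and belongs to $\mathcal C(G)$ with probability $1-o(1)$. So $\mathsf{MNF}=o(1)$.

Next we bound the excess covariance. Use the 6-schedule from Appendix A with $\Lambda(t)=1/(1+t)$, which is allowed because $v(0)/v(4)=5$. As $\eta\to0$, the likelihood factor from the last coordinate tends to $1$ uniformly in $\pi$. Hence $A_t\to\operatorname{diag}(\mathrm{Id}_d/(1+t),0)$ almost surely, with uniformly bounded moments. So $\mathcal E_6\to0$ for each of the finitely many keys.

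Finally, choose the key uniformly at random. If $\mathcal C(G)$ and $\mathcal C(G')$ intersect, then $|G-G'|\le1.15\sqrt d$. For independent Gaussians this has probability at most $e^{-cd}$. So, except with probability $(m+1)e^{-cd}$, the test point has a nonempty set of cubes disjoint from those of all $m$ training points. The key bits on those cubes then act as a one-time pad, and the test label is a uniform sign independent of everything the learner sees. The expected test MSE is therefore at least $1-(m+1)e^{-cd}$. ∎
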